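# ON THE UNIFORM CONVERGENCE OF RELATIVE FREQUENCIES OF NONCOMMUTING EVENTS

Claude

*Autonomous unpublished manuscript*

## Introduction

Vapnik and Chervonenkis [1] found two criteria for the relative frequencies of a class $S$ of events to approach their probabilities uniformly over the class. The first is combinatorial. The number of subsamples which $S$ cuts out of a sample of size $l$ either reaches $2^l$ for every $l$ or is bounded by a power of $l$, and in the latter case convergence holds for all distributions. The second is necessary and sufficient for a given distribution: the entropy of $S$ per trial must tend to zero. Both are proved by fixing the sample and counting.

When the trials are performed on a quantum system, there is no sample to fix. Each event still has a probability and a relative frequency, but two events cannot in general be observed in the same trial. It is therefore natural to ask which of the two criteria belongs to the law of large numbers itself, and which depends on commutativity.

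We show that the entropy criterion remains necessary and sufficient, both for one state and uniformly over any family of states (Theorems 5 and 6). Necessity is proved under the approximation condition (F) below. This condition holds for all classical probability spaces, all density matrices and all states of infinite spin systems. The main step is an inequality, independent of dimension, which takes the place of the counting lemma of [1] and determines the entropy rate exactly (Theorem 4).

The combinatorial criterion breaks down. The growth function can lie strictly between polynomial and exponential growth (Theorem 2). Uniform convergence over all states can fail for a class whose events are almost mutually exclusive (Theorem 3).

The convergence studied here is equivalent to the existence of one test which detects a deviation in any event of the class. It is different from producing numerical estimates of all the probabilities, known as shadow tomography [2], for which we obtain no criterion.

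For finite classes, tests of this kind are supplied by the quantum OR lemma [3]. For infinite classes, the fat-shattering dimension was used in [4], [5], where the sample consists of classical data. The problem of choosing a best measurement from a class is treated in [6] by means of approximate joint measurability. Further bounds appear in [7], where the quantum counterpart of the fundamental theorem of statistical learning is described as open. We know of no earlier necessary and sufficient condition for the convergence considered here. In the commutative case, the failure of uniform convergence is described by the structure theorems of [8] and [9, Ch. 3], whose proofs rely on sample points.

Let $\mathfrak A$ be a unital $C^*$-algebra and $\mathbf P$ a state on it. An *event* is an element $A$ with $0\le A\le 1$, and its probability is $P_A=\mathbf P(A)$. A sample of size $l$ is described by the minimal tensor power $\mathfrak A^{\otimes l}$ with the product state, again denoted by $\mathbf P$. The copy of $A$ in the $i$-th trial is written $A^{[i]}$.

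For a bounded family of self-adjoint elements $X_a\in\mathfrak A^{\otimes l}$, put

$$\mathbf E\sup_a X_a=\sup\sum_a\omega_a(X_a). \tag{1}$$

The supremum on the right is over all *decompositions* $\mathbf P=\sum_a\omega_a$ into finitely many positive functionals. This is the usual maximum of noncommutative probability (cf. [10]). It is the best mean result of an observer who holds the environment of the sample, measures it, and then names $a$. A related model of learning appears in [11].

Put $A(1)=A$ and $A(0)=1-A$. If $A$ is observed in every trial, the outcome $s\in\{0,1\}^l$ corresponds to the event $A(s)=A(s_1)\otimes\cdots\otimes A(s_l)$. Its relative frequency is $\bar s=l^{-1}\sum s_i$. For a nonempty class $S$ of events, define

$$D_A=\sum_{s:\ |\bar s-P_A|>\varepsilon}A(s),\qquad Q^{(l)}(\varepsilon)=\mathbf E\sup_{A\in S}D_A. \tag{2}$$

We say that the relative frequencies *converge uniformly over* $S$ if $Q^{(l)}(\varepsilon)\to0$ for every $\varepsilon>0$.

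If $\mathfrak A$ is the algebra of bounded measurable functions and $S$ is a countable class of sets, then (2) is exactly the probability estimated in [1]. In general the algebra is part of the data, since it specifies which observations can be made on the sample.

In Section 2 we impose the following condition.

**(F)** *There is a net of unital completely positive maps $\alpha$ from $\mathfrak A$ to matrix algebras, and $\beta$ from these algebras back to $\mathfrak A$, such that $\mathbf P(|\beta\alpha x-x|^2)\to0$ for each $x\in\mathfrak A$.*

Every state on a nuclear algebra satisfies (F). This includes commutative algebras and the algebras of infinite spin systems [12]. Every density matrix on $B(H)$ also satisfies (F), as is seen by compressing to subspaces of finite dimension.

## 1. Sufficient Conditions and the Growth Function

**1. Preliminary remarks.** The quantity (1) is the supremum of its values on finite subfamilies. For a finite family,

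$$\mathbf E\sup_aX_a=\inf\{\mathbf P(Y):\ Y\ge X_a\text{ for all }a\}. \tag{3}$$

Indeed, the right side is a sublinear functional of $(X_a)$, and the linear functionals below it are precisely the decompositions of $\mathbf P$. Thus (3) follows from the Hahn–Banach theorem. For matrices this is the duality of quantum detection theory [13].

We shall use the following consequences of (1) and (3) without further mention. The functional $\mathbf E\sup$ is monotone, subadditive and positively homogeneous. It is unchanged by permuting the trials or by adjoining trials on which the $X_a$ do not depend. For positive families,

$$\mathbf E\sup_a (X_a\otimes X'_a)\le \mathbf E\sup_a X_a\cdot\mathbf E\sup_a X'_a. \tag{4}$$

**Lemma 1.** *Let $D_a$ be a finite family of events with $\mathbf E\sup D_a<\kappa$, and let $t>0$. Then there is an event $T$ with $\mathbf P(T)\le\kappa/t$ and $T\ge D_a/(1+t)$ for all $a$.*

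PROOF. Choose $Y\ge D_a$ with $\mathbf P(Y)<\kappa$, and put $T=Y(Y+t)^{-1}$. Then $T\le Y/t$. The function $y/(y+t)$ is operator monotone, so $T\ge D_a(D_a+t)^{-1}\ge D_a/(1+t)$. The lemma is proved.

Suppose that $Q^{(l)}(\varepsilon)<\kappa$, and take $t=\sqrt\kappa$. We obtain a single test $T$ with

$$\mathbf P(T)\le\sqrt\kappa,\qquad T\ge D_A-\sqrt\kappa\quad(A\in S).$$

For infinite $S$ one takes a weak\* limit point in the second dual, or in $B(H^{\otimes l})$ if $\mathbf P$ is a density matrix. This test rarely signals when the sample has the state $\mathbf P$. In any joint state of the $l$ systems, it signals almost as often as the frequency of any one event would deviate. Conversely, the existence of such a test gives $Q^{(l)}(\varepsilon)\le2\sqrt\kappa$. This is the equivalence stated in the Introduction.

**2. The index and a bound for the deviation.** Define the *mean index* and the *entropy* of $S$ by

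$$\Delta^S(l)=\sum_{s\in\{0,1\}^l}\mathbf E\sup_{A\in S}A(s),\qquad H^S(l)=\log_2\Delta^S(l).$$

For a class of sets, $\Delta^S(l)$ is the expected number of subsamples cut out by $S$. In that case $H^S(l)$ differs from the entropy of [1] by at most a constant factor [14].

Always $1\le\Delta^S(l)\le\min(2^l,|S|)$. By (4), $H^S$ is subadditive, so the limit

$$c=\lim_{l\to\infty}H^S(l)/l\in[0,1]$$

exists.

Given a family $\mathcal P$ of states, the *growth function* is $m^S(l)=\sup_{\mathbf P\in\mathcal P}\Delta^S(l)$. When $\mathfrak A=B(H)$ and no family is specified, we take all density matrices.

**Theorem 1.** *For every state, every class $S$ and every $l\ge2/\varepsilon^2$,*

$$Q^{(l)}(\varepsilon)\le4\Delta^S(2l)\,e^{-\varepsilon^2l/8}.$$

PROOF. We adapt the double sample of [1]. Let $G$ be the set of outcomes $(s',s'')\in\{0,1\}^{2l}$ with $|\bar s'-\bar s''|\ge\varepsilon/2$.

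If $(\omega_A)$ is a decomposition for $l$ trials, then $(\omega_A\otimes\mathbf P)$ is one for $2l$ trials. Given $A$, the outcome $s''$ consists of independent Bernoulli variables with mean $P_A$. By Chebyshev's inequality, $|\bar s''-P_A|\le\varepsilon/2$ with probability at least $1/2$. Consequently

$$\sum_A\omega_A(D_A)\le2\sum_{s\in G}\mathbf E\sup_AA(s).$$

Each term on the right depends only on the number of ones in $s$. Among the outcomes with a given number of ones, the proportion belonging to $G$ is at most $2e^{-\varepsilon^2l/8}$, by Hoeffding's inequality for sampling without replacement [15]. The theorem follows.

**3. Intermediate growth.** The quantum analogue of the class of one-point sets is the class of projections of rank one.

**Theorem 2.** *Let $S$ consist of all projections of rank one on an infinite-dimensional Hilbert space. Then, with an absolute constant $C$,*

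$$2^{\sqrt l-2}\le m^S(l)\le\exp\bigl(Cl^{2/3}\log(l+1)\bigr).$$

PROOF. 1°. Let $\rho$ be the normalized identity on a subspace of dimension $D$. The average of $(\psi\psi^*)^{\otimes k}$ over the unit vectors of this subspace is the normalized projection onto the symmetric tensors. Hence

$$\rho^{\otimes k}\ge D^{-k}\binom{D+k-1}{k}\int(\psi\psi^*)^{\otimes k}d\psi\ge\frac1{k!}\int(\psi\psi^*)^{\otimes k}d\psi.$$

By Carathéodory's theorem, the integral is a finite convex combination.

For an outcome $s$ with $k$ ones, use this decomposition on the corresponding $k$ trials and the state $\rho$ on the others. This gives $\mathbf E\sup A(s)\ge(1-1/D)^l/k!$. Letting $D\to\infty$ and taking $k=[\sqrt l\,]$, we obtain

$$m^S(l)\ge\binom lk\frac1{k!}\ge\frac{k^k}{k!}\ge2^{k-1}.$$

2°. Let $\rho$ be arbitrary. Fix an integer $d\ge1$ and put $\eta=d^{-1/2}$. Let $\Pi$ be the spectral projection of $\rho$ for the eigenvalues exceeding $1/d$; its rank is at most $d$. Choose an $\eta/2$-net in the unit ball of $\Pi H$ with at most $(5/\eta)^{2d}$ points.

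For $A=\psi\psi^*$, write $u=\Pi\psi$ and $v=\psi-u$. Let $u'$ be a point of the net nearest to $u$, and put $A'=u'u'^*$. Since $\pm(uv^*+vu^*)\le\eta+\eta^{-1}vv^*$, we have

$$A(j)\le A'(j)+2\eta+2\eta^{-1}vv^*,\qquad j=0,1. \tag{6}$$

For a finite subclass, all the tensors $(vv^*)^{\otimes k}$ are bounded by the projection onto the symmetric tensors over the span of the vectors $v$. The probability of this projection is at most $h_k$, where

$$\sum_k h_kx^k=\prod_j(1-\lambda_jx)^{-1}$$

and the $\lambda_j\le1/d$ are the remaining eigenvalues of $\rho$. Taking $x=d/2$ shows that $h_k\le e^d(2/d)^k$.

Now expand the tensor products of the right sides of (6), and sum over the net and over $s$. This gives

$$\Delta^S(l)\le(5/\eta)^{2d}e^d\Bigl(1+4\eta+\frac8{\eta d}\Bigr)^l.$$

It remains to take $d=\lceil l^{2/3}\rceil$. The theorem is proved.

By Theorem 1, this class has uniform convergence over all density matrices. Nevertheless its probabilities cannot all be estimated from a bounded number of copies, since that would amount to estimating an unknown pure state of arbitrary dimension [16].

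The argument of 2°, with $1-\Pi$ in place of $vv^*$ and a net of events on $\Pi H$, shows that $c=0$ for every class when $\mathbf P$ is a fixed density matrix. Such a state behaves like a discrete distribution. Thus on $B(H)$ the question of interest is uniformity over states.

**4. Failure of the combinatorial criterion.** If every point belongs to at most $K$ sets of a class, then the class shatters at most $1+\log_2K$ points. Uniform convergence then holds for all distributions. The corresponding assertion for noncommuting events is false.

**Theorem 3.** *There is a countable class $S$ of projections on a separable Hilbert space with the following properties.*

(a) *For each $\delta>0$, after finitely many events are removed, $\|AA'\|\le\delta$ for all distinct $A,A'$. For each $\gamma>0$, the number of events to which a state can give probability at least $\gamma$ is bounded independently of the state.*

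(b) *For every $l$, $m^S(l)=2^l$ and $\sup_{\mathbf P}Q^{(l)}(1/2)=1$.*

(c) *For no $l$ is there a measurement on $l$ copies which, for every density matrix, estimates all the $P_A$ to within $1/3$ with probability at least $2/3$.*

PROOF. We combine polynomial hashing with the fingerprint states of [17]. Fix $n\ge2$, put $w=n^3$, and choose a prime $q\ge2w$. Take disjoint sets $U,X\subset\mathbb F_q$, each of size $w$. Let $H_n$ have the orthonormal basis $|u,x,y\rangle$, where $u\in U$, $x\in X$ and $y\in\mathbb F_q$.

For a polynomial $a$ over $\mathbb F_q$ of degree less than $3n$, put

$$\psi_{a,u}=w^{-1/2}\sum_{x\in X}e^{2\pi i\,a(u)x/q}\,|u,x,a(x)\rangle,\qquad A_a=\sum_{u\in U}\psi_{a,u}\psi_{a,u}^*.$$

Let $S_n$ be the class of these projections, and let $S=\bigcup_n S_n$ act on $\bigoplus_n H_n$.

1°. Distinct polynomials agree at fewer than $3n$ points. Hence $\|A_aA_b\|\le3/n^2$ for $a\ne b$, which proves the first part of (a).

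The norm of a sum of $K$ projections equals the norm of the block matrix $(A_iA_j)$. It is therefore at most $1+K\max_{i\ne j}\|A_iA_j\|$. Outside a finite subclass this maximum is at most $\gamma/2$, so at most $2/\gamma$ of the remaining events can have probability $\ge\gamma$.

2°. Let $\rho$ be the normalized identity on $H_n$, and let $\sigma_a=A_a/w$. The event $A_a$ has probability $1/(wq)$ in the state $\rho$, and probability $1$ in the state $\sigma_a$.

Let $\Sigma$ be the average of $\sigma_a^{\otimes n}$ over $a$. It is block diagonal in $(u_1,\dots,u_n)$. The values of a random $a$ at any $3n$ distinct points are independent and uniform. In a block with distinct $u_i$, averaging over the $a(u_i)$ therefore removes all the off-diagonal entries. If the $x_i$ are also distinct, the diagonal entry is $w^{-2n}q^{-n}$, the same as for $\rho^{\otimes n}$.

Thus $\Sigma$ and $\rho^{\otimes n}$ have a common positive minorant of trace at least $1-n^2/w$. For every event $T$ involving at most $n$ trials, it follows that

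$$|\operatorname{tr}\Sigma T-\operatorname{tr}\rho^{\otimes n}T|\le1/n. \tag{7}$$

3°. Let $k\le n$, and suppose that $\mathbf E\sup_aA_a^{\otimes k}<\kappa$ in the state $\rho$. Lemma 1 and (7) give $1/(1+t)\le\kappa/t+1/n$. Taking $t=\sqrt n$, we conclude that

$$\mathbf E\sup_aA_a^{\otimes k}\ge1-2/\sqrt n.$$

Hence, for $l\le n$ and every $s\in\{0,1\}^l$,

$$\mathbf E\sup_a A_a(s)\ge(1-2/\sqrt n)\bigl(1-1/(wq)\bigr)^l.$$

Also $D_A\ge A^{\otimes l}$ for $\varepsilon=1/2$ and $A\in S_n$. Letting $n\to\infty$ proves (b).

Finally, consider a measurement as in (c). The event that some estimate exceeds $1/2$ has probability at most $1/3$ under $\rho$, and at least $2/3$ under every $\sigma_a$. This contradicts (7) for large $n$. The theorem is proved.

By (a), the functions $\rho\mapsto\operatorname{tr}\rho A$, $A\in S$, have finite fat-shattering dimension at every scale. Indeed, if $k$ states are shattered with margin $\gamma$, the first of them gives probability at least $\gamma$ to $2^{k-1}$ events. Thus that dimension does not characterize uniform convergence. Necessity of the entropy condition has to be proved without passing through shattered sets of states.

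## 2. Necessary and Sufficient Conditions

**5. Main lemma.** The difficulty is to turn success in all trials at once, which may have exponentially small probability, into success in a large proportion of the trials on average.

We begin with a matrix inequality. Its proof uses the square-root measurement (cf. [18]), together with the rotation and three-lines argument of recovery theory [19]. A *measurement* is a family $M_a\ge0$ with $\sum M_a=1$. An operator on $H^{\otimes k}$ is *symmetric* if it commutes with the permutations of the factors.

**Lemma 2.** *Let $H$ be finite-dimensional, and let $b_a$ be a finite family of positive definite operators with $b_a\le1$. Let $W$ be a symmetric positive definite density matrix on $H^{\otimes N}$, with marginals $W_k$ on $H^{\otimes k}$ and $W_0=1$. Put*

$$p_k=\max\sum_a\operatorname{tr}M_a(W_{k-1}\otimes b_a),$$

*the maximum being over measurements on $H^{\otimes k}$ with all $M_a$ symmetric. If the operators $K_a\ge0$ are symmetric and $\sum_aK_a\ge W^2$, then*

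$$p_1\cdots p_N\,\sum_a\operatorname{tr}K_a(b_a^{-1})^{\otimes N}\ge1. \tag{8}$$

PROOF. Let $\operatorname{tr}_k$ denote the trace over the $k$-th factor. Put $K_{a,N}=K_a$ and

$$K_{a,k-1}=\operatorname{tr}_k\bigl[(1\otimes b_a^{-1/2})K_{a,k}(1\otimes b_a^{-1/2})\bigr],\qquad L_k=\sum_aK_{a,k}.$$

All these operators are symmetric. Since $L_N\ge W^2$ and $L_{k-1}\ge\operatorname{tr}_kL_k$, each $L_k$ is positive definite. The number $L_0$ is the sum appearing in (8).

Set

$$e_k=\operatorname{tr}W_k(\log L_k-2\log W_k).$$

Then $e_0=\log L_0$, and $e_N\ge0$ by operator monotonicity of the logarithm. It therefore suffices to prove that

$$e_k-e_{k-1}\le\log p_k. \tag{9}$$

Consider the entire function

$$f(z)=\operatorname{tr}\bigl[(L_{k-1}^{-z/2}W_{k-1}^{z}\otimes1)\,W_k^{1-z}L_k^{z/2}\bigr].$$

It is bounded in the strip $0\le\operatorname{Re}z\le1$, and

$$f(0)=1,\qquad f'(0)=\tfrac12(e_k-e_{k-1}).$$

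On the imaginary axis, $f$ is the trace of $W_k$ multiplied by a unitary operator. Hence $|f|\le1$ there.

Now let $z=1+it$. The unitary operator $V=W_k^{-it}L_k^{it/2}$ is symmetric, and so

$$M_a=VL_k^{-1/2}K_{a,k}L_k^{-1/2}V^*$$

is a symmetric measurement. Put

$$F_a=(W_{k-1}^{1/2}\otimes b_a^{1/2})\,VL_k^{-1/2}K_{a,k}^{1/2},$$

$$G_a=\bigl(W_{k-1}^{1/2-it}L_{k-1}^{-(1-it)/2}\otimes b_a^{-1/2}\bigr)K_{a,k}^{1/2}.$$

In the Hilbert–Schmidt norm we have

$$\sum_a\|F_a\|_2^2=\sum_a\operatorname{tr}M_a(W_{k-1}\otimes b_a)\le p_k.$$

By the definition of $L_{k-1}$,

$$\sum_a\|G_a\|_2^2=\operatorname{tr}W_{k-1}=1.$$

In the product $G_a^*F_a$ the factors $b_a^{\pm1/2}$ cancel, so the sum over $a$ can be carried out:

$$\sum_a\operatorname{tr}G_a^*F_a=\operatorname{tr}\bigl[(L_{k-1}^{-z/2}W_{k-1}^z\otimes1)VL_k^{1/2}\bigr]=f(1+it).$$

The Cauchy–Schwarz inequality gives $|f(1+it)|\le p_k^{1/2}$. By the three-lines theorem, $|f(x)|\le p_k^{x/2}$ for $0\le x\le1$. Differentiating at $x=0$ yields (9). The lemma is proved.

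For a bounded family of positive elements $B_a\in\mathfrak A$, put

$$\theta_l=\mathbf E\sup_aB_a^{\otimes l},\qquad \gamma_l=\mathbf E\sup_a\frac1l\sum_{i=1}^lB_a^{[i]},\qquad \bar\gamma_r=\frac1r\sum_{j=1}^r\gamma_j.$$

The sequence $\theta_l$ is submultiplicative. The sequence $\gamma_l$ is nonincreasing, because an average over $l$ trials is the mean of the averages obtained by omitting one trial. The latter remark applies to any bounded self-adjoint family.

**Lemma 3.** *Assume* (F), *and let $0<\eta\le B_a\le1$ for all $a$. Then, for all positive integers $l$ and $r$,*

$$\theta_l\le\eta^{-r}\,\bar\gamma_r^{\,l}. \tag{10}$$

PROOF. We may suppose that the family is finite. In 1°–3° we also suppose that $\mathfrak A$ is a matrix algebra and that $\mathbf P$ has density $\rho$.

1°. Restrict to the support of $\rho$, and put $b_a=\rho^{1/2}B_a\rho^{1/2}$. Then $\eta\rho\le b_a\le\rho$.

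The decompositions of $\rho^{\otimes l}$ are exactly the families $(\rho^{1/2})^{\otimes l}M_a(\rho^{1/2})^{\otimes l}$, where $(M_a)$ is a measurement. It follows that every symmetric measurement on $j$ factors satisfies

$$\sum_a\operatorname{tr}M_a(\rho^{\otimes(j-1)}\otimes b_a)\le\gamma_j. \tag{11}$$

It also follows, by (3), that

$$\theta_l=\max_M\sum_a\operatorname{tr}M_ab_a^{\otimes l}=\min\{\operatorname{tr}Z:\ Z\ge b_a^{\otimes l}\text{ for all }a\}.$$

Take optimal $M$ and $Z$. Then $Z$ is positive definite and $(Z-b_a^{\otimes l})M_a=0$. Consequently

$$\sum_ab_a^{\otimes l}M_ab_a^{\otimes l}=Z^2. \tag{12}$$

2°. We insert $r-1$ copies of $\rho$ at random positions. A similar device is the blurring used in [20]. Let $N=l+r-1$, and let $\operatorname{Sym}$ denote averaging over the permutations of $N$ factors. Put

$$W=\theta_l^{-1}\operatorname{Sym}\bigl(\rho^{\otimes(r-1)}\otimes Z\bigr),$$

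$$K_a=\theta_l^{-2}\operatorname{Sym}\bigl((\rho^2)^{\otimes(r-1)}\otimes b_a^{\otimes l}M_ab_a^{\otimes l}\bigr).$$

The mean of the squares of self-adjoint operators is at least the square of their mean. Hence (12) gives $\sum_aK_a\ge W^2$.

Since $\operatorname{tr}\rho^2b_a^{-1}\le1/\eta$, we also have

$$\sum_a\operatorname{tr}K_a(b_a^{-1})^{\otimes N}\le\eta^{1-r}\theta_l^{-2}\sum_a\operatorname{tr}M_ab_a^{\otimes l}=\eta^{1-r}/\theta_l.$$

Lemma 2 now shows that

$$\eta^{r-1}\theta_l\le p_1\cdots p_N. \tag{13}$$

3°. Let $J_k$ be the number of inserted copies among the first $k$ positions, and let $\mathsf E$ denote averaging over the random permutation.

For each fixed permutation, the marginal on the first $k-1$ positions is the product of $J_{k-1}$ copies of $\rho$ and a density matrix on the other positions. Take the partial expectation of a symmetric measurement on $k$ factors with respect to this last density matrix. The result is a symmetric measurement on the remaining $J_{k-1}+1$ factors. Therefore (11) gives

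$$p_k\le\mathsf E\,\gamma_{1+J_{k-1}}.$$

Moreover, $\eta\le\gamma_r=\mathsf E\,\gamma_{1+J_N}$.

The $r-1$ inserted positions divide $\{0,1,\dots,N\}$ into $r$ intervals, on which $J_k$ equals $0,1,\dots,r-1$, respectively. Each interval has mean length $(N+1)/r$. By (13) and the inequality between the geometric and arithmetic means,

$$\eta^r\theta_l\le\prod_{k=0}^N\mathsf E\,\gamma_{1+J_k}\le\bar\gamma_r^{\,N+1}\le\bar\gamma_r^{\,l}.$$

4°. In the general case, apply the result just proved to the matrices $\alpha B_a$ and the state $\mathbf P\circ\beta$. Denote the resulting quantities by primes.

If $Y'\ge(\alpha B_a)^{\otimes l}$ for all $a$, then $\beta^{\otimes l}Y'\ge(\beta\alpha B_a)^{\otimes l}$. Hence

$$\mathbf E\sup_a(\beta\alpha B_a)^{\otimes l}\le\theta'_l.$$

Every component of a decomposition satisfies $|\omega_a(X)|\le\mathbf P(X^*X)^{1/2}$. By (F), it follows that $\theta_l\le\liminf\theta_l'$.

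In the other direction, let $Y$ majorize all the averages $j^{-1}\sum_i B_a^{[i]}$. At the cost of an arbitrarily small increase in $\mathbf P(Y)$, we may take $Y$ in the algebraic tensor product. Then $\alpha^{\otimes j}Y$ majorizes the corresponding matrix averages. Its mean is $\mathbf P((\beta\alpha)^{\otimes j}Y)$, which tends to $\mathbf P(Y)$. Thus $\limsup\gamma_j'\le\gamma_j$.

Passing to the limit gives (10). The lemma is proved.

**Lemma 4.** *Under* (F), *every bounded family of positive elements satisfies*

$$\lim_{l\to\infty}\theta_l^{1/l}=\lim_{l\to\infty}\gamma_l.$$

PROOF. Denote the two limits by $\theta$ and $\gamma$. By homogeneity we may assume that $B_a\le1$.

Apply Lemma 3 to the larger family $\eta+(1-\eta)B_a$. Letting successively $l\to\infty$, $r\to\infty$ and $\eta\to0$, we obtain $\theta\le\gamma$.

For $t>0$ we have $\log(1+tB_a)\ge B_a\log(1+t)$. Apply Jensen's inequality to an arbitrary decomposition, and then expand the tensor power. With $\theta_0=1$, this gives

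$$(1+t)^{l\gamma_l}\le\mathbf E\sup_a(1+tB_a)^{\otimes l}\le\sum_{k=0}^l\binom lk t^k\theta_k.$$

For each $\delta>0$, the numbers $\theta_k/(\theta+\delta)^k$ are bounded. Hence $(1+t)^\gamma\le1+t\theta$. Letting $t\to0$ gives $\gamma\le\theta$. The lemma is proved.

**6. Evaluation of the entropy.** Let

$$R_l=2^{-l}\sum_{\xi\in\{-1,1\}^l}\mathbf E\sup_{A\in S}\frac1l\sum_{i=1}^l\xi_iA^{[i]},\qquad\bar R_r=\frac1r\sum_{j=1}^rR_j.$$

Thus $R_l\in[0,1/2]$ measures how well the class can be correlated with random signs.

**Theorem 4.** *Assume* (F). *For every class $S$ and all $1\le r\le l$,*

$$\Delta^S(l)\le\Bigl(\frac{el}r\Bigr)^r\bigl(1+2\bar R_r\bigr)^l. \tag{18}$$

*The sequence $R_l$ is nonincreasing, and its limit $R$ satisfies*

$$2^c=1+2R. \tag{19}$$

PROOF. Consider the algebra $\mathfrak A\oplus\mathfrak A$ with the state $\frac12(\mathbf P\oplus\mathbf P)$. It again satisfies (F). Put $B_A=A(1)\oplus A(0)$.

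The $l$-th tensor power of this algebra is a direct sum indexed by $s\in\{0,1\}^l$, and decompositions can be chosen separately in the summands. Since $A(s_i)=\frac12+(2s_i-1)(A-\frac12)$, we obtain

$$\theta_l=2^{-l}\Delta^S(l),\qquad\gamma_l=\tfrac12+R_l.$$

Lemma 4 now gives (19).

Lemma 3, applied to $\eta+(1-\eta)B_A$, gives

$$\Delta^S(l)\le\eta^{-r}\bigl(1+\eta+2(1-\eta)\bar R_r\bigr)^l\le\eta^{-r}(1+\eta)^l(1+2\bar R_r)^l.$$

Taking $\eta=r/l$ proves (18). The theorem is proved.

The factor $(el/r)^r$ is the familiar bound for the number of subsets of size at most $r$. The second factor in (18) replaces the hypothesis that no large subsample is shattered.

**7. The entropy criterion.** Put

$$\nu_A^{(l)}=\frac1l\sum_iA^{[i]}=\sum_s\bar s\,A(s),\qquad g_l^\pm=\mathbf E\sup_A\bigl[\pm(\nu_A^{(l)}-P_A)\bigr].$$

The sequences $g_l^\pm$ lie in $[0,1]$ and are nonincreasing. Denote their limits by $g^\pm$, and put $\pi=\max(g^+,g^-)$. It follows directly from (2) that

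$$\pm(\nu_A^{(l)}-P_A)\le\varepsilon+D_A,\qquad g_l^\pm\le\varepsilon+Q^{(l)}(\varepsilon). \tag{20}$$

**Lemma 5.** *For all $k$ and $l$,*

$$g_l^\pm\le2R_l,\qquad R_l\le\tfrac12(g_k^++g_k^-)+\frac{2k}l+\frac1{\sqrt l}.$$

PROOF. Extend a decomposition by $l$ further trials in the state $\mathbf P$. This gives

$$g_l^+\le\mathbf E\sup_A\frac1l\sum_{i=1}^l\bigl(A^{[i]}-A^{[l+i]}\bigr).$$

Interchanging trials $i$ and $l+i$ inserts an arbitrary sign in the $i$-th term without changing the right side. Averaging over the signs and using subadditivity, we obtain $g_l^+\le2R_l$. The proof for $g_l^-$ is the same.

Next write

$$\sum_i\xi_iA^{[i]}=\sum_i\xi_i(A^{[i]}-P_A)+P_A\sum_i\xi_i.$$

If $j$ of the signs are positive, the value of $\mathbf E\sup$ on this expression is at most

$$jg_j^++(l-j)g_{l-j}^-+\Bigl|\sum_i\xi_i\Bigr|,$$

where a term with index zero is omitted. Now use $jg_j^\pm\le jg_k^\pm+k$ and average over the signs. The lemma is proved.

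**Theorem 5.** *Let the state $\mathbf P$ satisfy* (F). *The relative frequencies converge uniformly over $S$ if and only if*

$$\lim_{l\to\infty}\frac{H^S(l)}l=0.$$

*More precisely, $Q^{(l)}(\varepsilon)\to0$ for $\varepsilon>\pi$, and $Q^{(l)}(\varepsilon)\to1$ for $0<\varepsilon<\pi$. The threshold $\pi$ satisfies*

$$\tfrac12(2^c-1)\le\pi\le2^c-1. \tag{21}$$

PROOF. 1°. In Lemma 5, let $l\to\infty$ and then $k\to\infty$. This gives $R\le\pi\le2R$, which is (21) by (19).

2°. Let $\pi<\varepsilon\le1$; larger $\varepsilon$ need no proof. For $\lambda>0$, put

$$B_A=e^{\lambda(1-P_A)}A+e^{-\lambda P_A}(1-A).$$

Then

$$\sum_{s:\ \bar s-P_A>\varepsilon}A(s)\le e^{-\lambda\varepsilon l}B_A^{\otimes l}. \tag{22}$$

For $\lambda\le1$ we have $B_A\le1+\lambda(A-P_A)+\lambda^2$. By Lemma 4,

$$\lim_{l\to\infty}\frac1l\log\mathbf E\sup_AB_A^{\otimes l}\le\lambda\pi+\lambda^2.$$

Take $\lambda=(\varepsilon-\pi)/2$. Then the value of $\mathbf E\sup$ on the left side of (22) tends to zero exponentially. Replacing $A$ by $1-A$ treats the deviations of the other sign. Thus $Q^{(l)}(\varepsilon)\to0$.

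3°. Let $\varepsilon<\pi$, and suppose for definiteness that $\pi=g^+$. Choose a decomposition for $l$ trials which attains $g_l^+$ to within $1/l$.

The numbers $\omega_A(A(s))$ form an ordinary probability distribution on the pairs $(A,s)$. Under this distribution, the bounded variable $\zeta_l=\bar s-P_A$ has mean at least $\pi-1/l$. By 2°, the probability that $\zeta_l>\pi+\delta$ tends to zero for every $\delta>0$.

These two facts imply that $\zeta_l\to\pi$ in probability. Since $Q^{(l)}(\varepsilon)$ is at least the probability that $\zeta_l>\varepsilon$, it tends to one. The theorem is proved.

Both bounds in (21) are attained already for classes of sets. Take Lebesgue measure on $[0,1]$. The class of all finite unions of intervals with rational ends has $c=1$ and $\pi=1$. The subclass of those unions which have measure $1/2$ has $c=1$ and $\pi=1/2$.

**Corollary.** *Under* (F), *whenever uniform convergence holds, it holds with Hoeffding's exponent for a single event:*

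$$\limsup_{l\to\infty}\frac1l\log Q^{(l)}(\varepsilon)\le-2\varepsilon^2.$$

PROOF. In (22) we have $B_A=\mathbf P(B_A)+\kappa_A(A-P_A)$ with $0\le\kappa_A\le e^\lambda$. Hoeffding's lemma [15] gives $\mathbf P(B_A)\le e^{\lambda^2/8}$. By (20), for this family and every $\delta>0$,

$$\gamma_k\le e^{\lambda^2/8}+e^\lambda\bigl(\delta+Q^{(k)}(\delta)\bigr).$$

Hence $\lim\gamma_k\le e^{\lambda^2/8}$. Apply Lemma 4 and (22) with $\lambda=4\varepsilon$, and repeat the argument for the events $1-A$. The corollary is proved.

Since (18) contains no constants depending on the state or on the dimension, the criterion also holds uniformly.

**Theorem 6.** *Let $\mathcal P$ be any family of states satisfying* (F), *for example all density matrices on a Hilbert space. Then*

$$\lim_{l\to\infty}\ \sup_{\mathbf P\in\mathcal P}Q^{(l)}(\varepsilon)=0\quad\text{for every }\varepsilon>0$$

*if and only if*

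$$\lim_{l\to\infty}\frac{\log m^S(l)}l=0.$$

PROOF OF SUFFICIENCY. This follows from Theorem 1.

PROOF OF NECESSITY. Fix $\delta>0$, and choose $k$ so that $Q^{(k)}(\delta)\le\delta$ for all states in $\mathcal P$. By (20), $g_k^\pm\le2\delta$.

Put $j_0=\lceil k/\delta+\delta^{-2}\rceil$. Lemma 5 gives $R_j\le5\delta$ for $j\ge j_0$. Therefore $\bar R_r\le6\delta$ for $r=\lceil j_0/\delta\rceil$, and this $r$ does not depend on the state. By (18), for all $l\ge r$,

$$\log m^S(l)\le r\log(el/r)+12\delta l.$$

Divide by $l$, and let $l\to\infty$ and then $\delta\to0$. The theorem is proved.
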